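\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}

\title{\bf A Sharp Size-Independent Consensus Condition over\\ Directed Signed Random Networks with Positive Detours}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much antagonism a directed consensus network can tolerate when its size is unrestricted. The setting is the relative-state-flipping model on a fixed signed digraph with a positive spanning tree, with interactions and attentions that are i.i.d.\ in time. The mean negative weights are assumed to be dominated by normalized positive walks with the same endpoints, with coefficient $q_k$ for walks of length $k$. Let $a$ and $c$ bound the positive and the negative weight that a node applies in one slot. Suppose that no node handles both signs in the same slot, or that $a$ and $c$ are below explicit bounds. We prove that every such network reaches consensus almost surely if $(1+c)\sum_k k^2q_k<1-a$. Under the reverse strict inequality, large directed rings with correlated arcs diverge almost surely, so the worst-case threshold is exact. Below it, the mean-square overshoot of each node is bounded uniformly in time and network size, provided the nonzero mean positive in-weights are bounded below. No symmetry or weight balance is required. For bounded in-degrees, we show that a local motif around each negative arc guarantees a size-independent tolerance if and only if it contains a positive directed path parallel to that arc. We also obtain a local stability test for directed signed Laplacians, with the best constant $3/16$.
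\end{abstract}

\section{Introduction}

Consensus algorithms owe much of their usefulness to the fact that their convergence does not depend on the size of the network. When each node averages its state with those of its neighbors, suitable connectivity is enough for agreement, over fixed \cite{degroot}, switching \cite{jad,moreau} or random \cite{tahbaz,touri} directed graphs. This theory rests on the nonnegativity of the weights.

Antagonistic relations remove nonnegativity. In the state-flipping model of Altafini \cite{altafini}, the largest absolute state is still nonincreasing when the weights are small. In the relative-state-flipping model, where a node moves away from its negative neighbors, no such bound survives. Shi, Proutiere, Johansson, Baras and Johansson \cite{source} studied this model over directed, time-varying random networks. They proved that deviation consensus persists if the probability $d$ of attending to negative neighbors is small enough. On $n$ nodes, their condition requires $d<n^{-(2n-3)}$. This leaves a basic question open. Can a large directed network tolerate a fixed amount of antagonism, and if so, how much?

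For undirected deterministic networks the question reduces to comparing two quadratic forms, and effective resistances give answers \cite{zelazo}. Spectral criteria are known for the mean and mean-square behavior of signed gossip \cite{cdc,beliefs}. For directed networks, the available tools include perturbation arguments with a graph-dependent margin \cite[Theorem 4]{review}, frequency-domain tests for negative weights on one pair of nodes \cite{ahmad,mukherjee}, and eventual positivity \cite{lini}. These tests involve the spectrum or a transfer function of the whole network. They do not by themselves give stability that is scalable in the sense of \cite{tegling}. The difficulty is that the spectral gap of a digraph can be exponentially small in $n$, and a small local change of weights can alter the influence of a node by an exponential factor. A fixed level of antagonism is therefore not a small perturbation in the usual sense.

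In this paper we answer the question for a fixed signed digraph with interactions that are i.i.d.\ in time. We compare each negative arc with its \emph{detours}, the positive directed paths with the same endpoints. The comparison is summarized by coefficients $q_2,\dots,q_r$, one for each length. The contributions are as follows.
\begin{itemize}
\item If nodes handle one sign per slot, or if the weights are below explicit bounds, we determine the exact worst-case threshold for almost sure consensus over all networks with given coefficients and a positive spanning tree. The directed ring is the extremal network (Theorems \ref{t1} and \ref{t2}).
\item In the whole region below the threshold, the mean-square transient of each node is bounded independently of $n$, as long as the nonzero mean positive in-weights are bounded below (Theorem \ref{t3}).
\item With bounded in-degrees and detours of bounded length, we obtain an explicit tolerance $d_\star$ that does not involve $n$. No motif without a detour gives such a guarantee (Theorem \ref{t4}).
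\end{itemize}

Three ingredients have earlier origins. Bramble and Hubbard \cite{bramble} and Lorenz \cite{lorenz} showed that a matrix has a nonnegative inverse when its entries of the wrong sign are suitably dominated by products of other entries; see also \cite{lizhang}. Lemma \ref{l1} adapts their factorization idea. Quadratic functions weighted by a left eigenvector are standard for random stochastic matrices \cite{touri}, and the comparison of quadratic forms along paths goes back at least to \cite{diaconis}. The new point is that the factorization gives a sharp inequality for the left resolvent vectors of the \emph{signed} mean dynamics. This inequality replaces weight balance in the path comparison, with no loss in the constant.

Section 2 describes the model and the assumptions. The results are stated in Section 3 and proved in Section 4. Section 5 concludes.

\subsection*{Graph Theory, Notations and Terminologies}

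Digraphs are finite and have no loops or parallel arcs. An arc $(j,i)$ points from $j$ to $i$ and lets $j$ influence $i$. A digraph has a \emph{spanning tree} if some node, called a root, has a directed path to every other node. In a signed digraph $\mathcal G$ each arc is positive or negative, and $\mathcal G^+$ is the subgraph of positive arcs. A \emph{detour} of a negative arc $(j,i)$ is a directed path from $j$ to $i$ in $\mathcal G^+$. Its length is at least two.

Inequalities between vectors or matrices are entrywise, and $x^2$ is the entrywise square of a vector $x$. We write $\one$ for the all-ones column and $e_i$ for the $i$th unit column. The letters $\pi$ and $\nu$ denote row vectors.

\section{Random Network Model and Node Updates}

We use the model of \cite{source} with a constant environment and constant mean attentions.

\subsection{Signed Random Networks}

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a signed digraph with $\mathcal V=\{1,\dots,n\}$. In slot $t=0,1,\dots$ a random set $E_t\subseteq\mathcal E$ of arcs is active. The sets $E_t$ are i.i.d., and every arc is active with positive probability. Within a slot, the arcs may be correlated arbitrarily. Let $N_i^+(t)$ and $N_i^-(t)$ be the sets of nodes $j$ for which $(j,i)$ is an active positive or negative arc, respectively.

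\subsection{Node Updates}

The attentions $\{B_t\}$ and $\{D_t\}$ are i.i.d.\ Bernoulli sequences with means $b,d\in(0,1]$, independent of each other and of $\{E_t\}$. Given weights $\alpha,\beta>0$ and a deterministic $s(0)\in\mathbb R^n$, the states evolve by
\begin{equation}\label{alg}
s_i(t+1)=s_i(t)+\alpha B_t\sum_{j\in N_i^+(t)}\big(s_j(t)-s_i(t)\big)-\beta D_t\sum_{j\in N_i^-(t)}\big(s_j(t)-s_i(t)\big).
\end{equation}
Put $[A_t]_{ij}=\alpha B_t$ for $j\in N_i^+(t)$ and $[C_t]_{ij}=\beta D_t$ for $j\in N_i^-(t)$, with all other entries zero. Then $s(t+1)=W_ts(t)$, where
\[
W_t=I-\diag\big((A_t-C_t)\one\big)+A_t-C_t .
\]
Let $A=\E A_t$ and $C=\E C_t$ have row sums $\delta_i^+$ and $\delta_i^-$. The mean signed Laplacian is
\[
L=I-\E W_t=\diag(\delta_i^+-\delta_i^-)-A+C .
\]
We write $\mathcal H(t)=\max_{i,j}|s_i(t)-s_j(t)|$.

\begin{defn}
Algorithm (\ref{alg}) \emph{reaches consensus} if for every $s(0)$ there is a real random variable $w^\ast$ such that $s_i(t)\to w^\ast$ for all $i$, almost surely and in mean square. It \emph{diverges almost surely} if $\Pb(\mathcal H(t)\to\infty)=1$ for Lebesgue-almost every $s(0)$.
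\end{defn}

\begin{defn}
A \emph{profile} is a list $q_2,\dots,q_r\ge0$ with $q:=\sum_kq_k<1$. Its second moment is
\[
\Lambda=\sum_{k=2}^rk^2q_k .
\]
Given a profile, let $\sigma_i=\max\{\delta_i^+,(\delta_i^+-\delta_i^-)/(1-q)\}$ if $\delta_i^+>0$, and $\sigma_i=1$ otherwise. Put $\Sigma=\diag(\sigma_i)$ and $Q=\Sigma^{-1}A$.
\end{defn}

The matrix $Q$ is nonnegative and satisfies $Q\one\le\one$. We use the following assumptions.

\medskip
\noindent{\bf A1.} $\mathcal G^+$ has a spanning tree.

\noindent{\bf A2.} There are $a\in(0,1)$ and $c>0$ such that $A_t\one\le a\one$ and $C_t\one\le c\one$ almost surely.

\noindent{\bf A3.} For a given profile, $C\le\sum_{k=2}^rq_kAQ^{k-1}$.

\noindent{\bf A4.} Almost surely, there is no node $i$ for which row $i$ is nonzero in both $A_t$ and $C_t$.

\noindent{\bf A5.} The constants in A2 and A3 satisfy $a\le1/10$ and $rc\le1/10$.
\medskip

Assumption A3 is local. It compares the mean weight of each negative arc with the normalized weight of the positive walks of length at most $r$ that join the same endpoints. Assumptions A4 and A5 are alternatives. If every node hears at most one neighbor per slot, as in pairwise or broadcast gossip, then A4 holds, and for $\alpha<1$ we may take $a=\alpha$ and $c=\beta$.

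\begin{remark}
Assumption A3 does not require small degrees. Suppose that all arcs are equally likely to be active, that positive in-degrees are at most $\Delta$, and that each negative arc has at least $\lambda\Delta$ detours of length two. Then A3 holds with $r=2$ whenever $\beta d\le q_2(1-q_2)\lambda\alpha b$.
\end{remark}

\begin{remark}\label{general}
The proofs of Theorems \ref{t1} and \ref{t3} use only that $(A_t,C_t)$ is an i.i.d.\ sequence of pairs of nonnegative matrices, with $\mathcal G^+$ the graph of $A$. The weights may therefore differ from arc to arc.
\end{remark}

\section{Main Results}

\subsection{Almost Sure Consensus}

\begin{thm}\label{t1}
Assume A1, A2 and A3. Algorithm (\ref{alg}) reaches consensus in each of the following cases.
\begin{itemize}
\item[(i)] A4 or A5 holds, and
\begin{equation}\label{sharp}
(1+c)\Lambda<1-a .
\end{equation}
\item[(ii)] $\Lambda+\big(\sqrt a+\sqrt{c\Lambda}\big)^2<1$.
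\end{itemize}
\end{thm}

Neither condition involves the number of nodes, a spectral gap, or any balance between incoming and outgoing weights.

\begin{remark}
Under A3, every negative arc lies inside a weakly connected component of $\mathcal G^+$, called a positive cluster in \cite{source}. If A1 is replaced by a spanning tree in each cluster, Theorem \ref{t1} applies to each cluster separately. For these networks it gives state clustering under constant negative attention, whereas \cite[Theorem 4]{source} needs the negative attention to be summable in time.
\end{remark}

\subsection{Almost Sure Divergence}

Condition (\ref{sharp}) cannot be improved for any profile or any weights.

\begin{thm}\label{t2}
Let $a\in(0,1)$, $c>0$ and $b,d\in(0,1]$, and fix a profile with $(1+c)\Lambda>1-a$. For every sufficiently large $n$ there is an $n$-node network satisfying A1--A4, with $\alpha=a$ and $\beta=c$, on which Algorithm (\ref{alg}) diverges almost surely. Its positive subgraph is a directed ring.
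\end{thm}

\begin{remark}
Under A4 or A5, the exact worst-case threshold is thus $\Lambda=(1-a)/(1+c)$. An individual network may still reach consensus above it. The ring in Theorem \ref{t2} has correlated arcs, and we do not claim sharpness at fixed $a,c$ within the class of independent arcs. For $\Lambda>1$, however, the mean dynamics of a large ring is unstable whatever the correlations; see Corollary \ref{c1}.
\end{remark}

\subsection{Bounded Transients}

A directed network can converge and yet amplify its initial disagreement by a factor that grows with $n$. The next result excludes this, node by node, all the way up to the threshold.

\begin{thm}\label{t3}
Let the hypotheses of Theorem \ref{t1} hold, in case (i) or (ii), and let $0<\sigma_\ast\le\min_i\sigma_i$. There is a constant $M$, depending only on $a$, $c$, $\sigma_\ast$ and the profile, such that
\[
\E\big(s_i(t)-w\big)^2\le M\max_j\big(s_j(0)-w\big)^2
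\]
for all $i\in\mathcal V$, $t\ge0$, $w\in\mathbb R$ and $s(0)$. Moreover, $\E(w^\ast-w)^2\le\max_j(s_j(0)-w)^2$.
\end{thm}

\subsection{Graph Conditions}

We next identify the local structure that makes a size-independent tolerance possible.

\begin{thm}\label{t4}
\begin{itemize}
\item[(i)] Assume A1. Let all in-degrees of $\mathcal G$ be at most $\Delta$, with $\alpha\Delta<1$. Let every positive arc be active with probability at least $p_\ast>0$, and let every negative arc have a detour of length at most $r$, where $r\ge2$. If
\[
d\le d_\star:=\frac{(1-\alpha\Delta)^2}{4r^3(1+\beta\Delta)}\cdot\frac{\alpha bp_\ast}{\beta}\Big(\frac{p_\ast}{2\Delta}\Big)^{r-1},
\]
then Algorithm (\ref{alg}) reaches consensus. The bounds of Theorem \ref{t3} hold with $M$ depending only on $\Delta,r,\alpha,\beta,b,p_\ast$.

\item[(ii)] Let $\mathcal F$ be a signed digraph with exactly one negative arc, which has no detour in $\mathcal F$. Let $\Delta$ be the largest in-degree of $\mathcal F$ plus two. Suppose that $\alpha\Delta<1$, $\beta\le\alpha/4$, $b=1$ and $\beta d\le\alpha^2/16$. By adding positive arcs and $O(\log(1/(\alpha\beta d)))$ nodes to $\mathcal F$, one obtains a graph $\mathcal G$ that satisfies A1, has in-degrees at most $\Delta$, and contains a detour of the negative arc, such that Algorithm (\ref{alg}) with $E_t\equiv\mathcal E$ diverges almost surely.
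\end{itemize}
\end{thm}

Call a signed digraph $\mathcal F$ with exactly one negative arc a \emph{motif}. Say that $\mathcal F$ \emph{covers} $\mathcal G$ if every negative arc of $\mathcal G$ lies in a copy of $\mathcal F$, not necessarily induced. Call $\mathcal F$ \emph{safe} if for all $\Delta$, $\alpha<1/\Delta$, $\beta$, $b$ and $p_\ast$ there is $d_0>0$ such that every covered network with A1, in-degrees at most $\Delta$ and arc probabilities at least $p_\ast$ reaches consensus whenever $d\le d_0$. Theorem \ref{t4} gives a complete classification:
\begin{center}
\emph{A motif is safe if and only if it contains a detour of its negative arc.}
\end{center}
A negative arc together with a detour forms an incoherent feed-forward loop, in the terminology of \cite{mangan}. A common positive neighbor influencing both endpoints is not enough, and neither is a positive path in the reverse direction. Part (ii) also shows that the exponential dependence of $d_\star$ on $r$ cannot be avoided in general.

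\subsection{Signed Laplacians}

For the deterministic system $\dot x=-Lx$, the results give a local stability test.

\begin{cor}\label{c1}
Let $A$ and $C$ be nonnegative matrices with zero diagonals, where the graph of $A$ has a spanning tree. Put $L_0=\diag((A-C)\one)$ and $L=L_0-A+C$. Then zero is a simple eigenvalue of $L$, and all other eigenvalues have positive real parts, in each of the following cases.
\begin{itemize}
\item[(i)] A3 holds with $\Lambda<1$.
\item[(ii)] $C\one\le\frac34A\one$ and $C\le\varepsilon AL_0^{-1}A$ for some $0<\varepsilon<3/16$. Here a zero row of $A$ gives a zero row of $L_0^{-1}A$.
\end{itemize}
Statement (i) fails for every profile with $\Lambda>1$, and statement (ii) fails for every $\varepsilon>3/16$.
\end{cor}

\section{Proofs of Statements}

\subsection{Supporting Lemmas}

In this subsection the hypotheses of Theorem \ref{t1} are in force. For $\kappa>1$ put
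\[
q_k'=\kappa^{k-1}q_k,\qquad\Lambda'=\sum_kk^2q_k',\qquad f(z)=\sum_kq_kz^k .
\]
Fix $\kappa>1$, depending only on $a$, $c$ and the profile, such that the strict inequality assumed in Theorem \ref{t1} still holds with $\Lambda'$ in place of $\Lambda$. Then $f'(\kappa)\le\Lambda'<1$. Since $f$ is convex on $[0,\infty)$ and $f(1)=q$,
\[
\eta_0:=\kappa-1-\big(f(\kappa)-q\big)>0 .
\]
Call a probability row vector $\pi$ \emph{admissible} if
\begin{equation}\label{adm}
\pi A\le\kappa\,\pi\Sigma .
\end{equation}
The admissible vectors form a compact convex set.

\begin{lem}\label{l1}
Let $0<\eta\le\eta_0\min_i\sigma_i$. Then $R_\eta=\eta(\eta I+L)^{-1}$ exists and is a stochastic matrix with positive diagonal. All its rows are admissible.
\end{lem}

\noindent{\it Proof.} The polynomial $g(z)=(f(\kappa)-f(z))/(\kappa-z)$ has nonnegative coefficients, and $g(1)\le f'(\kappa)<1$. Because $Q\ge0$ and $Q\one\le\one$, the Neumann series show that
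\[
(\kappa I-Q)^{-1}\ge\kappa^{-1}I,\qquad(I-g(Q))^{-1}\ge I .
\]
Define
\[
U=(\kappa I-Q)(I-g(Q))=(1-q+\eta_0)I-Q+f(Q)
\]
and $K=U-\Sigma^{-1}(\eta I+L)$. Then
\[
K=\diag\Big(1-q-\frac{\delta_i^+-\delta_i^-}{\sigma_i}+\eta_0-\frac{\eta}{\sigma_i}\Big)+f(Q)-\Sigma^{-1}C\ \ge0,
\]
by the definition of $\sigma_i$, the bound on $\eta$, and A3. Since $L\one=0$, we have
\[
U^{-1}K\one=\one-\eta U^{-1}\Sigma^{-1}\one .
\]
So $U^{-1}K$ is nonnegative with all row sums below one, and $(I-U^{-1}K)^{-1}\ge I$. Inverting the identity $\Sigma^{-1}(\eta I+L)=U(I-U^{-1}K)$ gives
\[
R_\eta\Sigma=\eta\,(I-U^{-1}K)^{-1}(I-g(Q))^{-1}(\kappa I-Q)^{-1}.
\]
Thus $R_\eta$ is nonnegative with positive diagonal. Also $R_\eta\Sigma(\kappa I-Q)\ge0$, which is (\ref{adm}) for each row. Finally, $L\one=0$ gives $R_\eta\one=\one$. \hfill$\blacksquare$

\medskip

For a deterministic $x\in\mathbb R^n$ let
\[
\xi_i^+=\sum_j[A_0]_{ij}(x_j-x_i),\qquad\xi_i^-=\sum_j[C_0]_{ij}(x_j-x_i),
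\]
so that $W_0x=x+\xi^+-\xi^-$. Define three nonnegative vectors by
\[
\Gamma^+_i(x)=\sum_jA_{ij}(x_j-x_i)^2,\quad\Gamma^-_i(x)=\sum_jC_{ij}(x_j-x_i)^2,\quad J_i(x)=\E(\xi_i^+-\xi_i^-)^2 .
\]
The identity $2x_i(x_j-x_i)=x_j^2-x_i^2-(x_j-x_i)^2$ yields
\begin{equation}\label{energy}
\E(W_0x)^2=(I-L)x^2-\big(\Gamma^+(x)-\Gamma^-(x)-J(x)\big).
\end{equation}

\begin{lem}\label{l2}
There is $\gamma>0$, depending only on $a$, $c$ and the profile, such that for every admissible $\pi$ and every $x\in\mathbb R^n$,
\[
\pi\big(\Gamma^+(x)-\Gamma^-(x)-J(x)\big)\ge\gamma\,\pi\Gamma^+(x).
\]
\end{lem}

\noindent{\it Proof.} We omit the argument $x$ and proceed in three steps.

\medskip
\noindent Step 1. We compare $\pi\Gamma^-$ with $\pi\Gamma^+$ by means of a stationary Markov chain. Give node $i$ the mass $\rho_i=\kappa\pi_i\sigma_i$, and let the chain move from $i$ to $j$ with probability $Q_{ij}/\kappa$. The flow from $i$ to $j$ is then $\pi_iA_{ij}$. By (\ref{adm}), the total flow into $j$ is at most $\rho_j$.

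Add a state $\partial$ that receives the remaining probability from each node. Give it the mass
\[
\rho_\partial=\sum_j\big(\rho_j-[\pi A]_j\big)>0,
\]
and let it move to $j$ with probability $(\rho_j-[\pi A]_j)/\rho_\partial$. The finite measure $\rho$ is invariant. Let $X_0,X_1,\dots$ be the chain started from $\rho$, and let $\mathbf E$ denote integration over its paths. We do not normalize this measure.

Set $g_l=x_{X_l}-x_{X_{l-1}}$ if both states lie in $\mathcal V$, and $g_l=0$ otherwise. Put
\[
G_k=g_1+\dots+g_k,\qquad S_k=\sum_{1\le l<l'\le k}\mathbf E(g_l-g_{l'})^2,\qquad Z=\sum_kq_k'S_k .
\]
By stationarity $\mathbf Eg_l^2=\pi\Gamma^+$ for every $l$. Therefore
\[
\mathbf EG_k^2=k^2\pi\Gamma^+-S_k .
\]
The paths of length $k$ from $i$ to $j$ that avoid $\partial$ have total mass $\kappa^{1-k}\pi_i[AQ^{k-1}]_{ij}$, and $G_k=x_j-x_i$ on them. Hence A3 gives
\begin{equation}\label{compare}
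\pi\Gamma^-\le\sum_kq_k'\,\mathbf EG_k^2=\Lambda'\pi\Gamma^+-Z .
\end{equation}

\medskip
\noindent Step 2. By A2 and the Cauchy--Schwarz inequality,
\[
\E(\xi_i^+)^2\le a\Gamma_i^+,\qquad\E(\xi_i^-)^2\le c\Gamma_i^- .
\]
Minkowski's inequality and (\ref{compare}) then give $\pi J\le(\sqrt a+\sqrt{c\Lambda'})^2\pi\Gamma^+$. Together with (\ref{compare}), this proves the lemma in case (ii) of Theorem \ref{t1}.

In case (i), put $\gamma_0=1-a-(1+c)\Lambda'>0$. Expanding $J$ and using (\ref{compare}), we get
\begin{equation}\label{cross}
\pi(\Gamma^+-\Gamma^--J)\ge\gamma_0\,\pi\Gamma^++(1+c)Z+2\sum_i\pi_i\E(\xi_i^+\xi_i^-).
\end{equation}
Under A4 the last sum vanishes, and we may take $\gamma=\gamma_0$.

\medskip
\noindent Step 3. It remains to bound that sum under A5. Let $m_i$ be the mean of $g_1$ for the chain started at state $i$, and put $\vartheta=\mathbf E(g_1-m_{X_0})^2$. Then $\vartheta\le\pi\Gamma^+$. For $l<l'$, conditioning on $X_0,\dots,X_{l'-1}$ shows that $\mathbf E(g_l-g_{l'})^2\ge\vartheta$. Consequently
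\begin{equation}\label{slack}
S_k\ge\binom k2\vartheta,\qquad Z\ge\frac{\Lambda'}4\,\vartheta .
\end{equation}
Since $(G_k-kg_1)^2\le(k-1)\sum_{l=2}^k(g_l-g_1)^2$, we also have, for $k\ge2$,
\begin{equation}\label{five}
\frac1k\mathbf E(G_k-km_{X_0})^2\le\frac{2(k-1)}kS_k+2k\vartheta\le\Big(\frac{2(k-1)}k+\frac4{k-1}\Big)S_k\le5S_k .
\end{equation}

Split each entry of $C_0$ in proportion to the terms on the right side of A3. This gives $C_0=\sum_kC_0^{(k)}$ almost surely, with $C_0^{(k)}\ge0$ and $\E C_0^{(k)}\le q_kAQ^{k-1}$. For real $y,z,m$,
\[
-2yz\le\frac{(ky-z)^2}{2k}\le k(y-m)^2+\frac{(z-km)^2}k .
\]
Apply this to each term of the product $\xi_i^+\xi_i^-$, with $m=m_i$. By A2,
\[
-2\xi_i^+\xi_i^-\le rc\sum_j[A_0]_{ij}(x_j-x_i-m_i)^2+a\sum_k\frac1k\sum_j[C_0^{(k)}]_{ij}(x_j-x_i-km_i)^2 .
\]
Take expectations, sum against $\pi$, and use the path masses of Step 1 together with (\ref{five}). The result is
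\[
-2\sum_i\pi_i\E(\xi_i^+\xi_i^-)\le rc\,\vartheta+5aZ .
\]
Under A5, the bounds (\ref{slack}) and $\vartheta\le\pi\Gamma^+$ give
\[
\frac{\gamma_0}8\pi\Gamma^++(1+c-5a)Z\ge\frac{\gamma_0}8\vartheta+\frac{(1+c)\Lambda'}8\vartheta=\frac{1-a}8\vartheta\ge rc\,\vartheta .
\]
So (\ref{cross}) proves the lemma with $\gamma=7\gamma_0/8$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{t1}}

Let $\nu=\one^T/n$, and for small $\eta>0$ let $\pi^\eta=\nu R_\eta$. By Lemma \ref{l1}, $\pi^\eta$ is admissible and has positive entries. It satisfies $\pi^\eta(I-L)=(1+\eta)\pi^\eta-\eta\nu$. Hence (\ref{energy}) and Lemma \ref{l2} give
\begin{equation}\label{drift}
\pi^\eta\E(W_0x)^2\le\pi^\eta x^2-\eta\,\nu x^2+\eta\Big(\pi^\eta x^2-\frac\gamma\eta\pi^\eta\Gamma^+(x)\Big).
\end{equation}

\noindent{\it Claim.} If $\eta$ is small enough, the last bracket is at most $\frac12\nu x^2$ for every $x$ with $\pi^\eta x=0$.

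\medskip
Suppose not. Take a sequence $\eta\to0$ and violating vectors normalized by $\nu x^2=1$. By compactness, a subsequence of the pairs $(\pi^\eta,x)$ converges to an admissible $\pi$ and a vector $x$ with
\[
\pi x=0,\qquad\pi x^2\ge\tfrac12,\qquad\pi\Gamma^+(x)=0 .
\]
If $\pi_i>0$ and $A_{ij}>0$, then $x_j=x_i$ by the last equality, and $\pi_j>0$ by (\ref{adm}). Following a positive path backward to a fixed root, which exists by A1, we see that $x$ is constant on the support of $\pi$. The constant is zero because $\pi x=0$. This contradicts $\pi x^2\ge1/2$ and proves the claim.

Fix such an $\eta$ and put $V(x)=\min_w\pi^\eta(x-w\one)^2$. The minimum is attained at $w=\pi^\eta x$. Apply (\ref{drift}) to $x-(\pi^\eta x)\one$, and use $W_0\one=\one$ and $\pi^\eta\le n\nu$. We obtain
\[
\E V(W_0x)\le\Big(1-\frac\eta{2n}\Big)V(x).
\]
As $\pi^\eta$ has positive entries, $\E\mathcal H(t)^2$ decays geometrically. By A2, $|s_i(t+1)-s_i(t)|\le(a+c)\mathcal H(t)$. The increments are therefore absolutely summable, almost surely and in mean square. Each state converges in both senses, and the limits coincide. \hfill$\blacksquare$

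\subsection{Proof of Theorem \ref{t2}}

Let $\mathcal V=\mathbb Z/n\mathbb Z$ with $n>r$. The positive arcs are $(i+1,i)$. The negative arcs are $(i+k,i)$ for those $k$ with $q_k>0$. Choose probabilities $p_1>0$ and $p_2,\dots,p_r$, summing to one, such that $cd\,p_k=q_k\,ab\,p_1$. With probability $p_k$, let $E_t=\{(i+k,i):i\in\mathcal V\}$.

Assumptions A1, A2 and A4 are immediate. Here $\sigma_i=abp_1$ and $Q$ is the cyclic shift, so A3 holds with equality.

Let $e^{\mathrm i\omega}$ be the $n$th root of unity with the smallest positive argument $\omega$, and put $\hat s(t)=\sum_je^{-\mathrm ij\omega}s_j(t)$. Then $\hat s(t+1)=\lambda_t\hat s(t)$ with i.i.d.\ multipliers $\lambda_t$. They equal $1+a(e^{\mathrm i\omega}-1)$ with probability $bp_1$, equal $1-c(e^{\mathrm ik\omega}-1)$ with probability $dp_k$ for $k\ge2$, and equal $1$ otherwise. The squared moduli of the first two values are
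\[
1-2a(1-a)(1-\cos\omega)\qquad\text{and}\qquad1+2c(1+c)(1-\cos k\omega).
\]
Therefore, as $n\to\infty$,
\[
\E\log|\lambda_t|^2=abp_1\big((1+c)\Lambda-(1-a)\big)\omega^2+O(\omega^4).
\]
This is positive for large $n$. By the strong law of large numbers, $|\hat s(t)|\to\infty$ almost surely whenever $\hat s(0)\ne0$. Since $|\hat s(t)|\le n\mathcal H(t)$, the theorem follows. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{t3}}

By translation and scaling, assume $w=0$ and $s(0)^2\le\one$. Put $\eta=\min\{1,\eta_0\sigma_\ast\}$ and $R=R_\eta$. We first prove a maximum principle at random times, and then remove the randomization.

\medskip
\noindent Step 1. We have $R(I-L)=(1+\eta)R-\eta I$. Applying Lemma \ref{l2} to each row of $R$ in (\ref{energy}) gives
\[
R\,\E s(t+1)^2\le(1+\eta)R\,\E s(t)^2-\eta\,\E s(t)^2-\gamma R\,\E\Gamma^+(s(t)).
\]
Let $\tau$ be independent of the dynamics, with $\Pb(\tau=t)=\eta(1+\eta)^{-t-1}$ for $t\ge0$. Multiply the inequality by $(1+\eta)^{-t-1}$ and sum over $t$. The sum telescopes, and $R\ge0$, so
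\begin{equation}\label{abel}
\E s(\tau)^2+\frac\gamma\eta R\,\E\Gamma^+(s(\tau))\le R\,s(0)^2 .
\end{equation}
This holds for every initial state. Let $\tau_k$ be the sum of $k$ independent copies of $\tau$. Iterating (\ref{abel}) over the successive blocks gives
\begin{equation}\label{iter}
\E s(\tau_k)^2\le R^ks(0)^2,\qquad\frac\gamma\eta\sum_{l=1}^{k-1}R^{k-l}\,\E\Gamma^+(s(\tau_l))\le R^{k-1}s(0)^2 .
\end{equation}
Both right sides are at most $\one$ under our normalization. Since $\tau_k\to\infty$ almost surely, Fatou's lemma gives $\E(w^\ast)^2\le1$. This is the last assertion of the theorem.

\medskip
\noindent Step 2. Fix a node $i$, and put $\phi(t)=(\E s_i(t)^2)^{1/2}$ and $\psi(t)=\phi(t+1)-\phi(t)$. We bound $\psi$ by inserting one extra update at an intermediate time.

Write $t=t_1+t_2$. Let $W$ be a copy of $W_0$, and let $\Phi$ be a product of $t_2$ further copies, all independent of each other and of $s(t_1)$. Then $\Phi s(t_1)$ has the law of $s(t)$, and $\Phi Ws(t_1)$ has the law of $s(t+1)$. The triangle inequality in mean square gives
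\[
\psi(t)^2\le\E\big[\Phi(W-I)s(t_1)\big]_i^2 .
\]
Let $1\le l<k$, and average over independent times $t_1$ and $t_2$ distributed as $\tau_l$ and $\tau_{k-l}$. Apply the first inequality of (\ref{iter}), conditionally, to the initial state $(W-I)s(t_1)$. This yields
\[
\E\psi(\tau_k)^2\le\big[R^{k-l}\E J(s(\tau_l))\big]_i\le\big[R^{k-l}\E\Gamma^+(s(\tau_l))\big]_i ,
\]
where $RJ\le R\Gamma^+$ follows from Lemma \ref{l2}. Summing over $l$ and using (\ref{iter}), we conclude that
\begin{equation}\label{sob}
\E\phi(\tau_k)^2\le1\quad(k\ge1),\qquad\E\psi(\tau_k)^2\le\frac\eta{\gamma(k-1)}\quad(k\ge2).
\end{equation}

\medskip
\noindent Step 3. The intervals $I_k=\{t\in\mathbb Z:|\eta t-k|\le\sqrt k\}$, $k\ge1$, consist of nonnegative integers and cover all of them. They satisfy $\sqrt k\le|I_k|\le3\sqrt k/\eta$.

The variable $\tau$ has mean $1/\eta$ and finite variance, and it charges every nonnegative integer. By the lattice local central limit theorem \cite{durrett}, there is $c_0>0$, depending only on $\eta$, such that
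\[
\Pb(\tau_k=t)\ge c_0/\sqrt k\qquad\text{for all }k\ge1,\ t\in I_k .
\]
By (\ref{sob}), $\phi^2\le1/c_0$ on $I_1$. For $k\ge2$, compare $\phi$ with its minimum on $I_k$ and use the Cauchy--Schwarz inequality. Then (\ref{sob}) gives
\[
\max_{I_k}\phi^2\le\frac2{|I_k|}\sum_{t\in I_k}\phi(t)^2+2|I_k|\sum_{t\in I_k}\psi(t)^2\le\frac2{c_0}+\frac{12}{c_0\gamma}=:M .
\]
This constant has the stated dependence. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{t4}}

(i) Assumption A2 holds with $a=\alpha\Delta$ and $c=\beta\Delta$. Take
\[
q_2=\dots=q_r=\theta:=\frac{(1-a)^2}{4r^3(1+c)} .
\]
Then $q\le1/2$, so $\alpha bp_\ast\le\sigma_i\le2\alpha b\Delta$ whenever $\delta_i^+>0$. If a negative arc $(j,i)$ has a detour of length $k\le r$, then
\[
q_k[AQ^{k-1}]_{ij}\ge\theta\,\alpha bp_\ast\Big(\frac{p_\ast}{2\Delta}\Big)^{r-1}=\beta d_\star\ge C_{ij}.
\]
Hence A3 holds. Moreover, $(1+c)\Lambda<(1-a)^2/4\le(1-\sqrt a)^2$, and so
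\[
\Lambda+\big(\sqrt a+\sqrt{c\Lambda}\big)^2\le\big(\sqrt a+\sqrt{(1+c)\Lambda}\big)^2<1 .
\]
Theorem \ref{t1}(ii) applies, and so does Theorem \ref{t3} with $\sigma_\ast=\alpha bp_\ast$.

\medskip
\noindent(ii) Let $(j,i)$ be the negative arc and put $\varepsilon=\beta d$. Let $\ell$ and $m$ be the least integers with
\[
2^{-\ell}\le\frac{\alpha\varepsilon}4,\qquad\Big(\frac98\Big)^m>\frac{12}{\alpha\varepsilon}.
\]
Both are at least two. Add new nodes $v,v_1,\dots,v_\ell,u_1,\dots,u_m$ and the positive path
\[
v\to j\to v_1\to\dots\to v_\ell\to i\to u_1\to\dots\to u_m .
\]
Write $u=u_m$. Add positive arcs, called hub arcs, from $u$ to every node other than $u$ and $v$. Then $v$ is a root, the in-degrees are at most $\Delta$, and $(j,i)$ has a detour. We show that the hub $u$ is driven away from $v$.

\medskip
\noindent Step 1. We remove the hub arcs by a change of variables. Let $z(0)=0$ and $z(t+1)=(1-\alpha)z(t)+\alpha s_u(t)$. Put $Y=s_v-z$, and $y_k=s_k-z$ for $k\ne v$. Then (\ref{alg}) becomes
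\begin{equation}\label{split}
y(t+1)=F_ty(t)+\alpha Y(t)e_j,\qquad Y(t+1)=Y(t)-\alpha y_u(t),
\end{equation}
where $F_t=F+\beta D_te_i(e_i-e_j)^T$. The matrix $F$ is nonnegative. Its off-diagonal entry $F_{kl}$ is $\alpha$ if $(l,k)$ is a positive arc other than a hub arc, and zero otherwise. Its row sums equal $1-\alpha$, except that row $j$ sums to $1-2\alpha$.

Use the weighted norm $\|y\|=\max_k|y_k|/\varrho_k$, where $\varrho_{u_l}=(2/3)^l$ and $\varrho_k=1$ at all other nodes. Row $u_l$ of $F_t$ has weighted absolute sum $1-2\alpha+3\alpha/2$, and row $i$ has at most $1-\alpha+2\beta$. Since $\beta\le\alpha/4$,
\begin{equation}\label{norm}
\|F_t\|\le1-\frac\alpha2,\qquad\|F_ty+\alpha e_j\|\le1-\frac\alpha2\quad\text{whenever }\|y\|\le1 .
\end{equation}

\medskip
\noindent Step 2. Let $\bar y$ solve $\bar y=(\E F_t)\bar y+\alpha e_j$. By (\ref{norm}) it is unique, and $\|\bar y\|\le1$. We show that $\bar y_u<0$.

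The matrix $G=(I-F)^{-1}$ satisfies $G\ge I$ and $G\one\le\alpha^{-1}\one$. With $y^0=\alpha Ge_j$, we have $0\le y^0\le\one$, $y_j^0\ge\alpha$, and
\begin{equation}\label{resp}
\bar y=y^0+\varepsilon(\bar y_i-\bar y_j)Ge_i .
\end{equation}
The equation $y^0=Fy^0+\alpha e_j$ halves the value at each node $v_l$, so $y^0_{v_\ell}\le2^{-\ell}$.

Let $\mathcal U$ consist of $i$ and the nodes that reach $i$ along positive arcs of $\mathcal F$. By hypothesis $j\notin\mathcal U$. Apart from hub arcs, the only positive arc entering $\mathcal U$ is thus $(v_\ell,i)$. It follows that
\[
\max_{\mathcal U}y^0\le(1-\alpha)\max\big\{\max_{\mathcal U}y^0,\,2^{-\ell}\big\},
\]
and hence $y_i^0\le2^{-\ell}$. By (\ref{resp}), each entry of $\bar y-y^0$ is at most $2\varepsilon/\alpha$ in absolute value. Therefore
\[
\bar y_i-\bar y_j\le2^{-\ell}-\alpha+4\varepsilon/\alpha\le-\alpha/2 .
\]
Using (\ref{resp}) again, $\bar y_i\le2^{-\ell}-\alpha\varepsilon/2\le-\alpha\varepsilon/4$. The value of $\bar y$ halves at each node $u_l$, so
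\begin{equation}\label{neg}
\bar y_u\le-2^{-m}\alpha\varepsilon/4 .
\end{equation}

\medskip
\noindent Step 3. Start from $s(0)=e_v$, so that $y(0)=0$ and $Y(0)=1$. Put $\tilde y=y/Y$ and $\zeta_t=\alpha\tilde y_u(t)$. By (\ref{split}),
\[
Y(t+1)=(1-\zeta_t)Y(t),\qquad(1-\zeta_t)\tilde y(t+1)=F_t\tilde y(t)+\alpha e_j .
\]
Induction with (\ref{norm}) shows that $Y(t)>0$, $\|\tilde y(t)\|\le1$ and $|\zeta_t|\le\alpha(2/3)^m\le\alpha/2$ for all $t$.

Define $\hat y(0)=0$ and $\hat y(t+1)=F_t\hat y(t)+\alpha e_j$. Then
\[
\tilde y(t+1)-\hat y(t+1)=F_t\big(\tilde y(t)-\hat y(t)\big)+\zeta_t\tilde y(t+1).
\]
So $\|\tilde y-\hat y\|\le2(2/3)^m$, and in particular $|\tilde y_u-\hat y_u|\le2(4/9)^m$.

The vectors $\hat y(t+1)-(\E F_t)\hat y(t)-\alpha e_j$ are bounded martingale differences, so their time averages vanish almost surely. The time averages of $\hat y$ therefore converge to $\bar y$. Using (\ref{neg}) and $\log(1-\zeta)\ge-\zeta-\zeta^2$ for $|\zeta|\le1/2$, we find that almost surely
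\[
\liminf_{t\to\infty}\frac1t\log Y(t)\ge\alpha\Big(2^{-m}\frac{\alpha\varepsilon}4-3\Big(\frac49\Big)^m\Big)>0,
\]
by the choice of $m$. Thus $s_v(t)-s_u(t)=Y(t)(1-\tilde y_u(t))\ge Y(t)/2$ grows exponentially.

\medskip
\noindent Step 4. For a general initial state, $s_v(t)-s_u(t)$ is a linear function of $s(0)$. By Step 3, its coefficient $\chi_t$ of $s_v(0)$ grows exponentially along almost every sample path. Fix such a path and the other initial coordinates. The values of $s_v(0)$ with $|s_v(t)-s_u(t)|\le\chi_t/t^2$ form an interval of length $2/t^2$. By the Borel--Cantelli lemma, $\mathcal H(t)\to\infty$ for almost every $s_v(0)$. Fubini's theorem completes the proof. \hfill$\blacksquare$

\subsection{Proof of Corollary \ref{c1}}

(i) Following Remark \ref{general}, take $A_t\equiv hA$ and $C_t\equiv hC$. This scaling preserves A3. The constants $a$ and $c$ can be taken to vanish as $h\to0$, so Theorem \ref{t1}(ii) applies for small $h>0$. Hence $(I-hL)^t$ converges to a matrix of rank one. The eigenvalue $1$ of $I-hL$ is then simple, and all others lie in the open unit disk. This gives the assertion.

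(ii) Write $\varepsilon=q(1-q)$ with $0<q<1/4$. Let $p$ be the largest value of $\delta_i^+/(\delta_i^+-\delta_i^-)$ over the nodes with $\delta_i^+>0$. The first hypothesis gives $p\le4$. Taking row sums in the second gives $\delta_i^-\le\varepsilon p\,\delta_i^+$, and so $p-1\le\varepsilon p^2$.

The roots of $\varepsilon z^2-z+1$ are $1/(1-q)$ and $1/q>4$. Thus $p\le1/(1-q)$, which means that $\sigma_i=(\delta_i^+-\delta_i^-)/(1-q)$ whenever $\delta_i^+>0$. Consequently $qAQ=\varepsilon AL_0^{-1}A$. Assumption A3 holds with $r=2$ and $\Lambda=4q<1$, and (i) applies.

For sharpness, let $A$ be the cyclic shift and $C=\sum_kq_kA^k$. With $\omega$ as in the proof of Theorem \ref{t2}, $L$ has an eigenvalue with real part
\[
(1-\cos\omega)-\sum_kq_k(1-\cos k\omega)=\tfrac12(1-\Lambda)\omega^2+O(\omega^4).
\]
This is negative if $\Lambda>1$ and $n$ is large. For $r=2$ we have $C=q(1-q)AL_0^{-1}A$, and $q(1-q)$ decreases to $3/16$ as $q$ decreases to $1/4$. \hfill$\blacksquare$

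\section{Conclusions}

A directed random network with a positive spanning tree tolerates a size-independent level of antagonism when its negative arcs are dominated by short positive detours. If nodes handle one sign per slot, or the weights satisfy A5, the exact worst-case threshold is $(1+c)\sum_kk^2q_k=1-a$, and directed rings are extremal. Among motifs with one negative arc, exactly those containing a detour guarantee such a tolerance at bounded in-degree. The results assume a fixed graph and interactions that are i.i.d.\ in time. They leave open the exact threshold when large weights of both signs act on a node simultaneously, and the exact threshold at fixed weights when the arcs are independent.

\end{document}
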